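# The oracle complexity of stochastic nonconvex robust learning over multiple domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the largest of $M$ smooth nonconvex expected losses, where one oracle call evaluates the loss and gradient of one sample from a chosen domain. Stochastic gradients have bounded second moments and loss values have bounded variance. For $\varepsilon^2\le\delta\le\varepsilon$, a single-loop algorithm reaches primal residual $\varepsilon$ and dual gap $\delta$ with $\mathcal O(\varepsilon^{-4}+M\ln(3M)\,\varepsilon^{-1}\delta^{-2})$ calls. Under mean-squared smoothness, the first term can be removed. We also prove lower bounds for all randomized algorithms in high dimension. When $\delta=\varepsilon$ and $M$ is at most polynomial in $1/\varepsilon$, the complexity is $\Theta(\varepsilon^{-4}+M\ln M\,\varepsilon^{-3})$. If also $M\ge\ln^2(1/\varepsilon)$, the complexity of Moreau envelope stationarity is $M\varepsilon^{-5}$ up to a factor $\mathcal O(\ln M)$.

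## 1 Introduction

Given distributions $P_1,\dots,P_M$, robust learning over multiple domains [2, 3] is the stochastic nonconvex-concave problem

$$
\min_{x\in\mathcal X}\max_{y\in\Delta}\ g(x,y)=\sum_{m=1}^M y_mf_m(x),\qquad f_m(x)=\mathbb E_{\zeta\sim P_m}[F(x;\zeta)].\tag{1.1}
$$

Here $\mathcal X\subseteq\mathbb R^{d_x}$ is closed and convex, $\Delta$ is the probability simplex, and each $f_m$ is smooth. Write $\Phi=\max_m f_m$. An *evaluation* returns $F(x;\zeta)$ and $\nabla F(x;\zeta)$ for one sample from one domain. We ask how many evaluations are needed as a joint function of $M$ and the accuracy.

We seek a pair with primal residual at most $\varepsilon$ and dual gap $\Phi(x)-g(x,y)\le\delta$. For $\delta=\varepsilon$ and $\mathcal X=\mathbb R^{d_x}$, this is the $\varepsilon$-first-order Nash equilibrium of Nouiehed et al. [4], up to constants. We also treat optimization stationarity (OS), defined by the Moreau envelope of $\Phi$ [5], which our analysis reaches at $\delta=\varepsilon^2$.

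Several general minimax algorithms apply to (1.1). Zhang and Xu [1] introduced the single-loop FORMDA algorithm, proved an $\tilde{\mathcal O}(\varepsilon^{-6.5})$ iteration bound, and tested it on this problem. Zhang et al. [6] obtained $\mathcal O(\varepsilon^{-5})$ for game stationarity under bounded variance and $\mathcal O(\varepsilon^{-4.5})$ under mean-squared smoothness. Their Euclidean dual residual is a stronger criterion than the dual gap. For OS, the methods of [6, 7] need $\mathcal O(\varepsilon^{-6})$ calls. The constants in all these bounds grow with $M$.

For a convex function of an expected map with smooth samples, Tran-Dinh et al. [8] and Zhang and Xiao [9] gave prox-linear methods with $\mathcal O(\varepsilon^{-5})$ evaluations of the whole map. Thus the exponent $5$ is a known upper bound for OS with smooth samples and fixed $M$.

In this paper, we give an on-demand regularized momentum descent ascent algorithm (ORMDA) and lower bounds that match or nearly match it. The upper bounds in the table hold for all $M\ge2$. The lower bounds hold in high dimension for small $\varepsilon$ and $\ln^2(1/\varepsilon)\le M\le\varepsilon^{-A}$, with $A$ fixed. The first row needs no lower limit on $M$.

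| Criterion | Assumptions | Upper bound | Lower bound |
|---|---|---|---|
| $\delta=\varepsilon$ | 2.1 | $\varepsilon^{-4}+M\ln M\,\varepsilon^{-3}$ | the same |
| $\delta=\varepsilon$ | 2.1 and 2.2 | $M\ln M\,\varepsilon^{-3}$ | the same |
| OS | 2.1, with or without 2.2 | $M\ln M\,\varepsilon^{-5}$ | $M\varepsilon^{-5}$ |

Assumption 2.1 consists of smoothness of the expected losses, a bounded initial loss and moment bounds. Assumption 2.2 is mean-squared smoothness.

The first row shows that robustness to $M$ domains costs only a constant factor over learning one domain, as long as $M\ln M\le1/\varepsilon$. An algorithm that evaluates all domains equally often needs $\Omega(M\varepsilon^{-4})$ evaluations.

### 1.1 Related Works

For convex losses, Haghtalab et al. [10] showed that choosing domains adaptively makes the cost of robustness additive, of order $M\ln M/\varepsilon^2$. Soma et al. [11] proved an $\Omega(M/\varepsilon^2)$ lower bound. Our first row is a nonconvex counterpart of these results.

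For one domain, Arjevani et al. [12] proved lower bounds of orders $\varepsilon^{-4}$ and $\varepsilon^{-3}$, building on the chains of Carmon et al. [13]. For general nonconvex-concave problems, Wu et al. [14] proved an $\Omega(\varepsilon^{-6})$ OS bound for zero-respecting algorithms. Song and Xu [15] gave lower bounds that allow variance reduction. These results do not determine the dependence on $M$ in (1.1).

ORMDA combines several known devices:

- dual regularization with recursive momentum [1, 16];
- averaged gradients with linearly corrected value estimates, and the associated potential function [17, 18];
- gradients taken at a random point of each step [19];
- truncation under second-moment assumptions [20].

Our analysis shows that the resulting $\varepsilon^{-4}$ term depends on neither $M$ nor the regularization parameter.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\mathcal P_{\mathcal Z}$ for the projection onto $\mathcal Z$. The map $\operatorname{clip}_\rho$ projects a scalar or vector onto the centered ball of radius $\rho$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

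Section 2 presents the algorithm and its complexity. Section 3 proves the lower bounds, and Section 4 concludes.

## 2 An On-demand Regularized Momentum Descent Ascent Algorithm

ORMDA keeps an estimate $u_{k,m}$ of each loss $f_m(x_k)$. The dual player takes an entropy-regularized best response to these estimates. The primal player takes a clipped momentum step.

For $0<\varepsilon\le1/200$ and $\varepsilon^2\le\delta\le\varepsilon$, set

$$
\rho=\frac{\delta}{\ln(3M)},\quad \theta=\rho\delta,\quad \alpha=\frac\theta\varepsilon,\quad b=\Big\lceil\frac{\alpha}{\varepsilon^2}\Big\rceil,\quad K=\Big\lceil\frac1{\alpha\varepsilon^2}\Big\rceil,\tag{2.1}
$$

and let $\mathcal B(x)=\{d:\|d\|\le\varepsilon,\ x+d\in\mathcal X\}$.

---

**Algorithm 1 (ORMDA)**

**Step 1.** Input $x_1\in\mathcal X$. Set $v_0=0$, $u_{1,m}=0$, $w_{1,m}=0$, $y_0=(1/M,\dots,1/M)$ and $k=1$.

**Step 2.** Define $p_k\in\Delta$ by $p_{k,m}\propto\exp(u_{k,m}/\rho)$.

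- *Option I.* Draw $b$ independent samples from the mixture $\sum_m p_{k,m}P_m$. Let $G_k$ be the average of their gradients at $x_k$.
- *Option II.* Let $G_k=\sum_m p_{k,m}w_{k,m}$.

**Step 3.** Compute

$$
v_k=\frac{v_{k-1}+\alpha G_k}{1+\alpha},\quad y_k=\frac{y_{k-1}+\alpha p_k}{1+\alpha},\quad d_k=\mathcal P_{\mathcal B(x_k)}(-v_k),\quad x_{k+1}=x_k+\alpha d_k .
$$

**Step 4.** For each $m$, draw independent $\zeta,\zeta'\sim P_m$ and $\tau\sim\mathrm{Unif}[0,1]$. Set $u_{k+1,m}=u_{k,m}+\operatorname{clip}_\rho(\xi_{k,m})$, where

$$
\xi_{k,m}=\langle\nabla F(x_k+\tau\alpha d_k;\zeta'),\alpha d_k\rangle+\theta\big(F(x_k;\zeta)-u_{k,m}\big).
$$

In Option II, also set

$$
w_{k+1,m}=w_{k,m}+\operatorname{clip}_\rho\big(\nabla F(x_{k+1};\zeta)-\nabla F(x_k;\zeta)+\theta(\nabla F(x_k;\zeta)-w_{k,m})\big).
$$

**Step 5.** If $k<2K$, increase $k$ and return to Step 2. Otherwise output $(x_J,y_J)$, with $J$ uniform on $\{K+1,\dots,2K\}$.

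---

Since $\alpha\le1$, the iterates are feasible, and $\|x_{k+1}-x_k\|\le\alpha\varepsilon=\theta$. In the following assumptions, all problem constants are normalized to one by rescaling the loss.

**Assumption 2.1.** Each $f_m$ is nonnegative, has a $1$-Lipschitz gradient on $\mathcal X$, and satisfies $f_m(x_1)\le1$. For $x\in\mathcal X$ and $\zeta\sim P_m$,

$$
\mathbb E\nabla F(x;\zeta)=\nabla f_m(x),\qquad \mathbb E\|\nabla F(x;\zeta)\|^2\le1,\qquad \operatorname{Var}F(x;\zeta)\le1 .
$$

**Assumption 2.2** (used only for Option II). For $x,x'\in\mathcal X$ and $\zeta\sim P_m$,
$$\mathbb E\|\nabla F(x;\zeta)-\nabla F(x';\zeta)\|^2\le\|x-x'\|^2 .$$

**Definition 2.1.** A pair $(x,y)\in\mathcal X\times\Delta$ is *$(\varepsilon,\delta)$-stationary* if

$$
\mathcal G(x,y):=\|x-\mathcal P_{\mathcal X}(x-\nabla_xg(x,y))\|\le\varepsilon,\qquad \mathcal D(x,y):=\Phi(x)-g(x,y)\le\delta .
$$

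A point $x$ is an *$\varepsilon$-OS point* if $2\|x-\hat x\|\le\varepsilon$, where $\hat x=\arg\min_{z\in\mathcal X}\{\Phi(z)+\|z-x\|^2\}$.

### 2.1 Complexity analysis

Throughout this subsection Assumption 2.1 holds, as does Assumption 2.2 when Option II is used. We first bound the estimation errors uniformly over the domains.

**Lemma 2.1.** Let $E_k=\max_m|u_{k,m}-f_m(x_k)|$. For $k\le2K+1$,

$$
\mathbb EE_k\le(1-\theta)^{k-1}+C\delta,\qquad \mathbb EE_k^2\le C .
$$

In Option II, the same bounds hold for $\max_m\|w_{k,m}-\nabla f_m(x_k)\|$.

*Proof.* Fix $m$ and one of the two estimators. Let $a_k$ be its target, $e_k$ the estimate minus the target, and $\xi_k$ the argument of its clipping map. Let $\mathbb E_k$ denote expectation given everything before Step 4 of iteration $k$. We have $\|e_1\|\le1$. The assumptions and Minkowski's inequality give

$$
\mathbb E_k\xi_k=a_{k+1}-a_k-\theta e_k,\qquad \mathbb E_k\|\xi_k\|^2\le\theta^2(2+\|e_k\|)^2 .\tag{2.2}
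$$

Hence $e_{k+1}=(1-\theta)e_k+\operatorname{clip}_\rho(\xi_k)-\mathbb E_k\xi_k$. When $\|e_k\|\le2$, the bias from clipping is at most

$$
\mathbb E_k(\|\xi_k\|-\rho)_+\le\frac{\mathbb E_k\|\xi_k\|^2}{4\rho}\le4\theta\delta .
$$

Define

$$
Z_{k,m}=\sum_{i<k}(1-\theta)^{k-1-i}\,\mathbf 1_{\{\|e_i\|\le2\}}\big(\operatorname{clip}_\rho(\xi_i)-\mathbb E_i\operatorname{clip}_\rho(\xi_i)\big).
$$

We use the Bernstein form of [21, Theorem 3.4]. Suppose a Hilbert space martingale starts at zero, has increments of norm at most $B$, and has conditional variances summing to at most $V$. Then its norm exceeds $t$ with probability at most $2\exp(-t^2/(2V+2Bt/3))$.

Here $B=2\rho$ and $V=16\rho\delta$. A union bound gives, for $t\ge\delta$,

$$
\mathbb P\big(\max_m\|Z_{k,m}\|>t\big)\le2Me^{-t/(34\rho)}\le e^{(34\delta-t)/(34\rho)} .
$$

In particular, $\mathbb E\max_m\|Z_{k,m}\|\le68\delta$.

Let $\mathcal E$ be the event that $\|Z_{k,m}\|\le1/2$ for all $m$ and all $k\le2K+1$. On $\mathcal E$, induction gives

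$$
\|e_k\|\le(1-\theta)^{k-1}+4\delta+\|Z_{k,m}\|\le2 .
$$

We also have $\mathbb P(\mathcal E^c)\le3Ke^{-1/(136\rho)}$ and $K\le2\rho^{-3}$, while $\|e_k\|\le3K$ always. Thus $\mathcal E^c$ contributes at most $C\rho^{-9}e^{-1/(136\rho)}\le C\delta$ to either moment. ∎

Next we construct a potential function. Let

$$
\psi(u)=\rho\ln\sum_m e^{u_m/\rho},\qquad H(x,v)=\max_{d\in\mathcal B(x)}\Big\{-\langle v,d\rangle-\tfrac12\|d\|^2\Big\}\ge0 ,
$$

and write $n_k=G_k-\nabla_xg(x_k,p_k)$. The maximum in $H(x_k,v_k)$ is attained at $d_k$.

**Lemma 2.2.** We have

$$
\mathbb E\Phi(x_{2K+1})+\alpha\sum_{k=1}^{2K}\mathbb EH(x_k,v_k)\le C .
$$

*Proof.* For every real $s$, $\exp(\operatorname{clip}_1(s))\le1+s+s^2$. Therefore

$$
\psi(u_{k+1})-\psi(u_k)=\rho\ln\sum_mp_{k,m}e^{\operatorname{clip}_\rho(\xi_{k,m})/\rho}\le\sum_mp_{k,m}\Big(\xi_{k,m}+\frac{\xi_{k,m}^2}\rho\Big).
$$

By (2.2) and smoothness,

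$$
\mathbb E_k\psi(u_{k+1})-\psi(u_k)\le\alpha\langle\nabla_xg(x_k,p_k),d_k\rangle+\frac{\theta^2}2+\theta E_k+\theta\delta(2+E_k)^2 .\tag{2.3}
$$

If $d\in\mathcal B(x_{k+1})$, then $(\alpha d_k+d)/(1+\alpha)\in\mathcal B(x_k)$. The function maximized in $H$ is concave, so

$$
(1+\alpha)H(x_k,v_k)\ge\alpha H(x_k,v_k)-\langle v_k,d\rangle-\tfrac12\|d\|^2 .
$$

Maximizing over $d$ gives $H(x_{k+1},v_k)\le H(x_k,v_k)$. Now use $d_k$ as a trial point in $H(x_k,v_{k-1})$. Since $v_k-v_{k-1}=\alpha(G_k-v_k)$,

$$
H(x_{k+1},v_k)-H(x_k,v_{k-1})\le-\langle v_k-v_{k-1},d_k\rangle\le-\alpha\langle G_k,d_k\rangle-\alpha H(x_k,v_k).\tag{2.4}
$$

When (2.3) and (2.4) are added, the inner products leave $-\alpha\langle n_k,d_k\rangle$. We bound this term in each option.

In Option I, $n_k$ is conditionally centered and $\mathbb E\|n_k\|^2\le1/b$. Let $d_k^0$ be the value that $d_k$ would take if $n_k=0$. Nonexpansiveness gives $\|d_k-d_k^0\|\le\alpha\|n_k\|$, so

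$$
-\mathbb E\langle n_k,d_k\rangle=-\mathbb E\langle n_k,d_k-d_k^0\rangle\le\alpha/b\le\varepsilon^2 .
$$

In Option II, Lemma 2.1 gives $-\mathbb E\langle n_k,d_k\rangle\le\varepsilon\big((1-\theta)^{k-1}+C\delta\big)$.

Put $V_k=\psi(u_k)+H(x_k,v_{k-1})$. By Lemma 2.1 and $\theta^2\le\theta\delta\le\alpha\varepsilon^2$, both options satisfy

$$
\mathbb E[V_{k+1}-V_k]\le-\alpha\,\mathbb EH(x_k,v_k)+C\alpha\varepsilon^2+2\theta(1-\theta)^{k-1}.
$$

Sum this inequality, and use $K\alpha\varepsilon^2\le2$, $V_1\le\delta$ and $V_k\ge\Phi(x_k)-E_k$. ∎

We now pass from the momentum to the true gradient. Define

$$
\pi_k=\max_{d\in\mathcal B(x_k)}\langle-\nabla_xg(x_k,y_k),d\rangle\ge0 .
$$

**Lemma 2.3.** We have $\sum_{k=1}^{2K}\mathbb E\pi_k\le C\varepsilon^2K$.

*Proof.* Let $x_0=x_1$ and $r_k=v_k-\nabla_xg(x_k,y_k)$. Then $\pi_k\le H(x_k,v_k)+\varepsilon^2/2+\varepsilon\|r_k\|$. Since $g$ is linear in $y$,

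$$
(1+\alpha)r_k=r_{k-1}+\big[\nabla_xg(x_{k-1},y_{k-1})-\nabla_xg(x_k,y_{k-1})\big]+\alpha n_k .
$$

The bracket has norm at most $\alpha\varepsilon$, and $\|r_0\|\le1$. Hence

$$
\|r_k\|\le(1+\alpha)^{-k}+\varepsilon+\Big\|\alpha\sum_{i=1}^k(1+\alpha)^{i-k-1}n_i\Big\| .
$$

In Option I, the last term has second moment at most $\alpha/b\le\varepsilon^2$. In Option II, its expected sum over $k\le2K$ is at most

$$
\sum_{i\le2K}\mathbb E\|n_i\|\le\theta^{-1}+C\delta K\le C\varepsilon K .
$$

Since $1/\alpha\le\varepsilon^2K$, both cases give $\sum_k\mathbb E\|r_k\|\le C\varepsilon K$. Lemma 2.2 finishes the proof. ∎

It remains to show that averaging the dual responses preserves a small dual gap, even when $\delta$ is much smaller than $\varepsilon$.

**Lemma 2.4.** We have $\mathbb E\mathcal D(x_J,y_J)\le C\delta$.

*Proof.* The definition of $p_k$ gives $\langle p_k,u_k\rangle\ge\max_mu_{k,m}-\rho\ln M$. Thus $g(x_k,p_k)\ge\Phi(x_k)-\delta-2E_k$. Since $y_k-y_{k-1}=\alpha(p_k-y_k)$,

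$$
g(x_k,y_k)-g(x_k,y_{k-1})\ge\alpha\big(\mathcal D(x_k,y_k)-\delta-2E_k\big).
$$

Smoothness gives $g(x_{k+1},y_k)-g(x_k,y_k)\ge-\alpha\pi_k-\theta^2/2$. Adding the two inequalities yields

$$
\mathcal D(x_k,y_k)\le\frac{g(x_{k+1},y_k)-g(x_k,y_{k-1})}{\alpha}+\pi_k+\varepsilon^2+\delta+2E_k .
$$

Average over $K<k\le2K$. By $0\le g\le\Phi$ and Lemma 2.2, the telescoping term has expectation at most $C/(\alpha K)\le C\varepsilon^2$. Lemmas 2.1 and 2.3 bound the other terms, because $(1-\theta)^K\le e^{-1/\varepsilon}\le\varepsilon^2\le\delta$. ∎

**Theorem 2.1.** Let $M\ge1$, $0<\varepsilon\le1/200$ and $\varepsilon^2\le\delta\le\varepsilon$. Use Option I under Assumption 2.1, or Option II under Assumptions 2.1 and 2.2. Then

$$
\mathbb E\mathcal G(x_J,y_J)\le C\varepsilon,\qquad \mathbb E\mathcal D(x_J,y_J)\le C\delta .
$$

If $\delta=\varepsilon^2$, then also $\mathbb E\|x_J-\hat x_J\|\le C\varepsilon$. The number of evaluations is

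$$
\mathcal O\Big(\frac1{\varepsilon^4}+\frac{M\ln(3M)}{\varepsilon\delta^2}\Big)\ \text{ in Option I},\qquad \mathcal O\Big(\frac{M\ln(3M)}{\varepsilon\delta^2}\Big)\ \text{ in Option II}.
$$

*Proof.* The two options use $2K(2M+b)$ and $6KM$ evaluations, so the counts follow from (2.1).

Let $z=\mathcal P_{\mathcal X}(x_k-\nabla_xg(x_k,y_k))-x_k$. The projection inequality gives $-\langle\nabla_xg(x_k,y_k),z\rangle\ge\|z\|^2$. If $\|z\|>\varepsilon$, then $\varepsilon z/\|z\|\in\mathcal B(x_k)$, so $\pi_k\ge\varepsilon\|z\|$. Therefore $\mathcal G(x_k,y_k)\le\varepsilon+\pi_k/\varepsilon$. Lemmas 2.3 and 2.4 give the first two bounds.

Let $D=\|\hat x_k-x_k\|$, and suppose $D\ge\varepsilon$. Then

$$
\Phi(x_k)-D^2\ge\Phi(\hat x_k)\ge g(\hat x_k,y_k)\ge\Phi(x_k)-\mathcal D(x_k,y_k)-\frac{D\pi_k}\varepsilon-\frac{D^2}2 .
$$

So in all cases $D\le\varepsilon+2(\mathcal D(x_k,y_k)+\pi_k)/\varepsilon$. Taking expectations proves the last bound. ∎

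**Remark 2.1.** Dividing the input tolerances by absolute constants and applying Markov's inequality gives an $(\varepsilon,\delta)$-stationary pair, or an $\varepsilon$-OS point, with probability at least $2/3$. Option I evaluates each sample only once.

## 3 Lower Complexity Bounds

An algorithm may be randomized, choose points and domains adaptively, and evaluate any earlier sample again. It observes the loss and the samples only through evaluations. We take $\mathcal X=\mathbb R^{nT}$ and starting point $0$. Symbols introduced in this section are local to it.

Write $x=(w_1,\dots,w_T)$ with $w_t\in\mathbb R^n$. Each block has a hidden set $S_t$, and a stationary point must identify most of every such set. One evaluation gives statistical information about only one block.

### 3.1 The hard instances

Fix smooth $q,\Gamma:\mathbb R\to[0,1]$ such that $q=0$ on $(-\infty,1]$, $q=1$ on $[2,\infty)$, $\Gamma(0)=1$, and $\Gamma=0$ on $[1/5,\infty)$. For $0<\Lambda\le1$, put

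$$
q_t=q(\|w_t\|/\Lambda),\qquad A_t=q_t^2+\sum_{i<t}(1-q_i)^2,\qquad \chi_t(x)=\Gamma(A_t).
$$

These functions play the role of the smoothed progress indicators in [12].

Say that $x$ *visits* block $t$ if $A_t\le1/5$. For $t<t'$ we have $A_t+A_{t'}\ge1/2$, so a point visits at most one block. The Hessian of $A_t$ is block diagonal with norm at most $C/\Lambda^2$, and $\|\nabla A_t\|\le C\sqrt{A_t}/\Lambda$. Hence, for an absolute constant $C_1\ge1$,

$$
\|\nabla\chi_t\|\le C_1/\Lambda,\qquad\|\nabla^2\chi_t\|\le C_1/\Lambda^2 .\tag{3.1}
$$

Let $c_1=1/(100C_1)$. Take positive reals $a,\lambda$ and positive integers $\kappa,j$, subject to

$$
\kappa\ge1000,\quad k=\kappa j,\quad n\ge64k,\quad a\kappa\le\nu:=\frac\lambda{100},\quad \lambda\le\frac\Lambda{100},\quad T=\Big\lfloor\frac1{a\Lambda}\Big\rfloor .\tag{3.2}
$$

Call $S_t\subseteq\{1,\dots,n\}$ *regular* if $k/4\le|S_t|\le k$. For a regular set, let $v_t=\mathbf 1_{S_t}/\sqrt k$, so that $\|v_t\|\le1$. Define

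$$
\mathcal Q_t=\operatorname{conv}\Big\{\frac{\sqrt k}{j}\mathbf 1_I: I\subseteq S_t,\ |I|=j\Big\},\qquad \omega_t(w)=\min_{p\in\mathcal Q_t}\Big\{\langle p,w\rangle+\nu\Big(\frac{\|p\|^2}\kappa-1\Big)\Big\}.
$$

Each $p\in\mathcal Q_t$ satisfies $p\ge0$, $\langle p,v_t\rangle=1$ and $\|p\|^2\le\kappa$. The function $\omega_t$ is concave, with $\nabla\omega_t(w)=\mathcal P_{\mathcal Q_t}(-\kappa w/(2\nu))$. Since $\sqrt k\,\mathbf 1_{S_t}/|S_t|\in\mathcal Q_t$,

$$
\min_{p\in\mathcal Q_t}\langle p,w\rangle-\nu\le\omega_t(w)\le\min_{p\in\mathcal Q_t}\langle p,w\rangle\le2\|w\| .\tag{3.3}
$$

For an irregular set, put $\omega_t=0$.

Choose a smooth $\varphi$ that vanishes on $(-\infty,0]$, with $0\le\varphi'\le1$ and $|\varphi''|\le C/\nu$. Require $\varphi'=1$ on $[\nu,4\Lambda]$ and $\varphi'=0$ on $[5\Lambda,\infty)$. Let $w_-=\min(w,0)$ coordinatewise, and set

$$
R(w)=\sqrt{a^2+\|w\|^2},\quad s_t=\omega_t-\frac R4,\quad B_t(w)=a\Big[\frac{R(w)}4+R(w_-)-\varphi(s_t(w))\Big].
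$$

The function $s_t$ is concave. The function $w\mapsto R(w_-)$ is convex, with gradient $w_-/R(w_-)$. The expected losses are

$$
f_m(x)=7+\sum_{t=1}^TB_t(w_t)+\sum_{t=1}^T\chi_t(x)\,\ell_{t,m}(w_t).\tag{3.4}
$$

For regular $S_t$, the functions $\ell_{t,m}$ will have the following properties.

- **(L1)** $|\ell_{t,m}|\le c_1a\Lambda$, and $\ell_{t,m}$ is nonincreasing in each coordinate.
- **(L2)** $\ell_{t,m}(\lambda v_t)=0$. On the convex set $W=\{w:\|w_-\|\le a\}$, each $\ell_{t,m}$ is convex and $\max_m\ell_{t,m}\ge a(\lambda/2-\omega_t)_+$.

We first locate the approximate stationary points.

**Lemma 3.1.** Suppose all $S_t$ are regular and (L1), (L2) hold. If $(x,y)$ is $(a/100,a\lambda/100)$-stationary, then $s_t(w_t)>4\Lambda$ for every $t$.

*Proof.* Let $\ell_t=\sum_my_m\ell_{t,m}$ and $\gamma_t=\nabla B_t(w_t)+\chi_t(x)\nabla\ell_t(w_t)$. By (3.1) and (L1), the terms of $\nabla_xg$ containing some $\nabla\chi_i$ have total norm at most $a/100$. Hence

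$$
\|\gamma_t\|\le a/50\quad\text{for every }t .\tag{3.5}
$$

Fix a block and write $w=w_t$. If $\|w_-\|>a$, consider the nonnegative unit vector $e=-w_-/\|w_-\|$. Along $e$, the derivatives of $R$ and $\ell_t$ are nonpositive, and that of $s_t$ is nonnegative. Thus $\langle\gamma_t,e\rangle\le-a/\sqrt2$, contrary to (3.5). So every block lies in $W$.

If $\nu\le s_t(w)\le4\Lambda$, then $\langle\gamma_t,v_t\rangle\le a/4-3a/4$. This also contradicts (3.5).

It remains to exclude $s_t(w_t)<\nu$. Let $t$ be the first such index. By (3.3), all earlier blocks have norm greater than $2\Lambda$, so $q_i=1$ for $i<t$.

Put $d=\lambda v_t-w$ and $R=R(w)$. Then $\|d\|\le\lambda+R$, and (3.5) gives

$$
\langle\gamma_t,d\rangle\ge-a(\lambda+R)/50 .\tag{3.6}
$$

We have $s_t(\lambda v_t)\ge\lambda-\nu-(\lambda+a)/4>s_t(w)$. By concavity, $\langle\nabla s_t(w),d\rangle\ge0$. Convexity of the other terms gives

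$$
\langle\gamma_t,d\rangle\le\frac a4(\lambda+a-R)-\chi_t(x)\ell_t(w).\tag{3.7}
$$

If $\|w\|\ge\Lambda$, then (L1) and (3.2) bound the right side by $-aR/5$. This contradicts (3.6).

If $\|w\|<\Lambda$, then $\chi_t(x)=1$, and the dual gap equals $\max_m\ell_{t,m}(w)-\ell_t(w)$. Since $\omega_t(w)<R/4+\nu$ and $r_+\ge2r/3$ for every real $r$, (L2) gives

$$
\ell_t(w)\ge\frac{2a}3\Big(\frac\lambda2-\frac R4-\nu\Big)-\frac{a\lambda}{100}.
$$

Substituting in (3.7) and using $a\le\nu$, we obtain

$$
\langle\gamma_t,d\rangle\le-\frac{a(\lambda+R)}{12}+\frac{a\lambda}{50}.
$$

This again contradicts (3.6). ∎

We use two choices of $\ell_{t,m}$. Write $w(m)$ for the $m$th coordinate of $w$.

**Instance I.** Let $\Lambda=1$, $n=M-1$ and $\mu=a\lambda$, and suppose $\max\{\lambda,ak\}\le c_1/4$. Fix a smooth nondecreasing $\sigma$ with bounded first and second derivatives and $|\sigma|\le c_1/2$. Require that $\sigma(r)=r$ for $|r|\le c_1/4$ and that $\sigma$ be concave on $[-c_1/4,\infty)$. Put

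$$
\ell_{t,m}(w)=\mu\mathbf 1_{\{m\in S_t\}}-a\,\sigma\big(\sqrt k\,w(m)\big)\quad(m\le n),\qquad \ell_{t,M}=0 .
$$

A sample from domain $m\le n$ consists of $m$ and independent signs $z_1,\dots,z_T$ with $\mathbb Ez_t=\mu\mathbf 1_{\{m\in S_t\}}$. Its loss is (3.4) with $\mu\mathbf 1_{\{m\in S_t\}}$ replaced by $z_t$. Domain $M$ is noiseless.

**Instance II.** Let $\kappa=1000$, $n=64k$ and $\lambda=c_1\Lambda/2$. Let $h$ be the convolution of $\min\{2,(1/2-r)_+\}$ with a fixed smooth even density supported in $[-1/4,1/4]$. For every $m$, put

$$
\ell_{t,m}(w)=a\lambda\,h(\omega_t(w)/\lambda).
$$

A sample multiplies $\ell_{t,m}$ by $z_t$. The $z_t$ are independent, equal to $a^{-2}$ with probability $a^2$ and to zero otherwise. This is the rare-event noise of [12]. We include this instance to obtain their rates under Assumption 2.1, with reuse of samples allowed.

**Lemma 3.2.** Both instances satisfy (L1) and (L2) for regular sets. There is an absolute constant $C_*\ge1$ such that, for all sets $S_t$, the loss $F/C_*$ satisfies Assumption 2.1. In Instance I, every rescaled sample loss is nonnegative, $1$-Lipschitz and $1$-smooth. In Instance II with $\Lambda=1$, Assumption 2.2 holds.

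*Proof.* Property (L1) is immediate in both cases.

In Instance I, $\ell_{t,m}(\lambda v_t)=0$ because $\sigma(\lambda)=\lambda$. On $W$ we have $\sqrt k\,w(m)\ge-c_1/4$, and on this range $\sigma$ is concave with $\sigma(r)\le r$. By (3.3), some $m\in S_t$ has $\sqrt k\,w(m)\le\omega_t(w)+\nu$. Together with $\ell_{t,M}=0$, this proves (L2).

In Instance II, $\omega_t\ge-a\sqrt\kappa-\nu\ge-\lambda$ on $W$. On $[-1,\infty)$, the function $h$ is convex, nonincreasing and at least $(1/2-r)_+$. It vanishes on $[3/4,\infty)$, while $\omega_t(\lambda v_t)\ge\lambda-\nu$. This proves (L2).

By $a\kappa\le\nu$, each $\nabla B_t$ is $C$-Lipschitz and has norm at most $2a\sqrt\kappa$. Thus $\sum_tB_t$ is $C$-smooth, with gradient norm at most $2a\sqrt{\kappa T}\le2$. Also $\sum_tB_t\ge-5$, which gives $f_m\ge1$, and we have $f_m(0)\le10$.

Suppose a function $\ell$ is bounded by $b_0$, its gradient is bounded by $b_1$, and its gradient is $b_2$-Lipschitz. By (3.1), the gradient of $\chi_t(x)\ell(w_t)$ has norm and Lipschitz constant at most

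$$
C(b_0/\Lambda+b_1)\quad\text{and}\quad C(b_0/\Lambda^2+b_1/\Lambda+b_2),
$$

respectively. At most one such term contributes at each point, and at most two contribute to a difference of gradients.

For the sample functions of Instance I, $b_0\le2$ and $b_1,b_2\le Cak\le C$. This gives all the claims for that instance.

In Instance II, the two displayed bounds are $Ca$ and $Ca/\Lambda\le C$. The $z_t$ have mean one and variance at most $a^{-2}$. The value and gradient noise therefore have variance at most $C$. The mean-squared Lipschitz constant of the gradient is at most $C/\Lambda$. ∎

### 3.2 Complexity analysis

Draw the sets $S_t$ independently, including each index independently with probability $k/(2n)$. Consider an algorithm that makes $N$ evaluations, and regard its output as query $N+1$. Say that a query *opens* block $t$ if $s_t(w_t)>0$. Put

$$
\eta=\tfrac14\ln(\kappa/16)\ge1,\qquad N_0=\begin{cases}n\eta/(4\mu^2)&\text{in Instance I},\\ 1/(8a^2)&\text{in Instance II}.\end{cases}
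$$

**Lemma 3.3.** Suppose $(N+1)e^{-j/4}\le1/8$. Let $\mathcal E_t$ be the event that some query opens block $t$ after at most $N_0$ earlier queries have visited it. Then $\mathbb P(\mathcal E_t)\le1/4$.

*Proof.* Generate all samples in advance. Condition on the algorithm's random seed, on $S_i$ for $i\ne t$, and on the entries $z_i$, $i\ne t$, of all samples.

Consider a modified run in which $\varphi(s_t)$ is deleted from the loss. Stop it when a visit to block $t$ beyond the budget $N_0$ has been posed, without answering that query. Deleting $\varphi(s_t)$ changes no answer before the first opening of block $t$. It therefore suffices to bound the probability that the modified run poses an opening query.

At each answered visit, reveal the entry $z_t$ of the evaluated sample.

*The posterior in Instance I.* The revealed signs determine all answers. Let $L_m=\prod(1+\mu z)$, where the product runs over the revealed signs of distinct samples from domain $m$. The likelihood of $S_t$ is proportional to $\prod_{m\in S_t}L_m$. Given the history, the events $\{m\in S_t\}$ are therefore independent, with probabilities at least $\frac k{2n}\min\{1,L_m\}$.

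Call a history *good* if at least $n/2$ indices satisfy $L_m\ge16/\kappa=e^{-4\eta}$.

Given $S_t$, the signs of a domain in their order of revelation can be generated as an independent sequence with nonnegative mean. Hoeffding's maximal inequality gives

$$
\mathbb P\Big(\min_{i\le\eta/\mu^2}\ \mu\sum_{r\le i}z^{(r)}<-3\eta\Big)\le e^{-9\eta/2}\le\frac1{32}.
$$

Outside this event, the inequality $\ln(1+\mu z)\ge\mu z-\mu^2$ keeps $L_m\ge e^{-4\eta}$ during the first $\eta/\mu^2$ revelations.

By Markov's inequality, with probability at least $7/8$, at most $n/4$ domains have this exceptional event. At most $n/4$ domains can receive more than $\eta/\mu^2$ visits. So all histories of the modified run are good with probability at least $7/8$.

*The posterior in Instance II.* With probability at least $1-a^2N_0=7/8$, every revealed $z_t$ is zero. While this holds, the answers do not depend on $S_t$, and the posterior equals the prior. Call these histories good, and put $L_m=1$.

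*Opening from a good history.* Let $w$ be block $t$ of the next query, and define

$$
\mathcal L=\{m:\sqrt k\,w(m)>\|w\|/4\}.
$$

Then $|\mathcal L|\le16k\le n/4$. An irregular block is never opened. For a regular block, (3.3) shows that opening requires $|S_t\setminus\mathcal L|<j$.

Given a good history, at least $n/4$ indices outside $\mathcal L$ belong to $S_t$ independently, each with probability at least $8j/n$. Thus $|S_t\setminus\mathcal L|$ has conditional mean at least $2j$. By the Chernoff bound, it is less than $j$ with probability at most $e^{-j/4}$.

Summing over the queries gives $\mathbb P(\mathcal E_t)\le1/8+(N+1)e^{-j/4}\le1/4$. ∎

**Theorem 3.1.** There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $\varepsilon^2\le\delta\le\varepsilon$. Suppose a randomized algorithm makes at most $N$ evaluations. Suppose it returns an $(\varepsilon,\delta)$-stationary pair with probability at least $2/3$ on every unconstrained instance of the stated class, in every dimension.

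1. Let $\ln^2(1/\varepsilon)\le M\le e^{1/\sqrt\varepsilon}$. For the class satisfying Assumption 2.1 with nonnegative, $1$-Lipschitz and $1$-smooth sample losses,
$$
N\ge c\,\frac{M}{\varepsilon\delta^2}\,\ln\Big(2\min\Big\{M,\frac\delta{\varepsilon^2}\Big\}\Big).
$$
2. For every $M\ge1$, we have $N\ge c\varepsilon^{-4}$ under Assumption 2.1, and $N\ge c\varepsilon^{-3}$ under Assumptions 2.1 and 2.2.

The same bounds, with $\delta=\varepsilon^2$, hold for finding an $\varepsilon$-OS point.

*Proof.* Use the loss $F/C_*$, and set

$$
a=400C_*\varepsilon/c_1,\qquad j=\lceil4\ln(8M^2\varepsilon^{-5})\rceil .
$$

For part 1, take Instance I with

$$
Q=\min\{M,\delta/\varepsilon^2\},\qquad \kappa=\lceil1000\,Q^{1/4}\rceil,\qquad \lambda=\max\Big\{100a\kappa,\ \frac{c_1\delta}{4\varepsilon}\Big\}.
$$

The range of $M$ gives $j\le C\min\{M,1/\varepsilon\}^{1/2}$, and hence $k\le C\min\{M,1/\varepsilon\}^{3/4}$. For sufficiently small $\varepsilon_0$, condition (3.2) and the conditions of Instance I follow. Moreover,

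$$
100C_*\delta\le\mu\le C\delta,\qquad \tfrac1{16}\ln(2Q)\le\eta\le M .
$$

Therefore $TN_0\ge cM\ln(2Q)/(\varepsilon\delta^2)$.

For part 2, take Instance II with $\Lambda=2\cdot10^5a/c_1$ or with $\Lambda=1$. Both choices satisfy (3.2) for small $\varepsilon_0$. They give $TN_0\ge c\varepsilon^{-4}$ and $TN_0\ge c\varepsilon^{-3}$, respectively. The dual gap in this instance is identically zero.

In each case, suppose that $N\le TN_0/2$. Then $N+1\le M^2\varepsilon^{-5}$, so Lemma 3.3 applies. At least half of the blocks receive at most $N_0$ visits. If the output opens all blocks, at least $T/2$ of the events $\mathcal E_t$ occur. By Markov's inequality, this has probability at most $1/2$.

By the Chernoff bound, some $S_t$ is irregular with probability at most $2Te^{-k/16}<1/6$. When all sets are regular, Lemma 3.1 shows that every $(\varepsilon,\delta)$-stationary output for the rescaled loss opens all blocks. The success probability averaged over the sets is thus less than $2/3$, a contradiction.

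Finally, let $x$ be an $\varepsilon$-OS point of the rescaled problem. The optimality condition for $\hat x$ gives $y\in\Delta$ with $\mathcal D(\hat x,y)=0$ and $\nabla_xg(\hat x,y)=2(x-\hat x)$. So Lemma 3.1 applies to $\hat x$. Each $s_t$ is $2\sqrt\kappa$-Lipschitz, and $\sqrt\kappa\,\varepsilon\le\Lambda$. Hence $x$ also opens all blocks, and the same argument applies. ∎

**Corollary 3.1.** Fix $A\ge1$. Let $\varepsilon$ be sufficiently small depending on $A$, and let $1\le M\le\varepsilon^{-A}$. Under Assumption 2.1, the dimension-free complexity of finding an $(\varepsilon,\varepsilon)$-stationary pair is

$$
\Theta\big(\varepsilon^{-4}+M\ln M\,\varepsilon^{-3}\big).
$$

If Assumption 2.2 also holds and $M\ge\ln^2(1/\varepsilon)$, it is $\Theta(M\ln M\,\varepsilon^{-3})$. The implied constants depend only on $A$.

*Proof.* Combine Theorems 2.1 and 3.1, using $\ln(2\min\{M,1/\varepsilon\})\ge(\ln M)/A$. When $M<\ln^2(1/\varepsilon)$, the term $\varepsilon^{-4}$ dominates the first bound. ∎

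**Remark 3.1.** Under Assumption 2.1, place Instance II in domain 1 and give the other domains zero loss. Since $f_1\ge1/C_*$ after rescaling, an $(\varepsilon,\varepsilon)$-stationary pair has $y_1\ge1/2$ and $\|\nabla f_1(x)\|\le2\varepsilon$. Finding it requires $\Omega(\varepsilon^{-4})$ evaluations in domain 1. An algorithm that evaluates all domains equally often therefore needs $\Omega(M\varepsilon^{-4})$ evaluations.

## 4 Conclusions

We determined, up to constant factors, the oracle complexity of finding $(\varepsilon,\varepsilon)$-stationary pairs of (1.1) under Assumption 2.1, for polynomially many domains. It equals the cost of one domain plus an additive term $M\ln M\,\varepsilon^{-3}$, and a single-loop algorithm attains it. For at least $\ln^2(1/\varepsilon)$ domains, the additive term remains necessary even with smooth samples and unrestricted reuse of samples.

For OS, a factor $\ln M$ remains between the bounds. The exact OS exponent for a fixed number of domains is not settled here, nor is the range $\delta>\varepsilon$.
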